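\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\A}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\R}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bet}{\bm\eta}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bOm}{\bm\Omega}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\RI}{\mathrm{RI}}

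\title{A short proof of asymptotic normality for the random integration test
of general linear hypotheses on high-dimensional mean vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ Cao, Qiu and Park (2024) proposed a random
integration statistic for general linear hypotheses on high-dimensional mean
vectors with unequal covariance matrices, and showed that it is asymptotically
normal. We give a self-contained proof of their theorem in about one page. The
point is that each conditional variance in the martingale decomposition is
close to its own mean, by the triangle inequality for the Frobenius norm. The
textbook proof of Lyapunov's theorem then applies, and neither a martingale
central limit theorem nor a Gaussian quadratic form is needed. We also give
short proofs of the consistency of the variance estimator and of the power
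formula.

\section{Introduction}\label{sec1}

When the variables outnumber the observations, Hotelling's $T^2$ and its
multi-sample relatives cannot be computed. Mean vectors are then often compared
through an unbiased estimate of a squared distance, and the main theoretical
task is to prove a central limit theorem for that estimate. We consider $K$
independent samples in $\mathbb R^p$, of which the $\alpha$th has size
$n_\alpha$, mean $\bmu_\alpha$ and covariance matrix $\bSig_\alpha$. The general
linear hypothesis testing (GLHT) problem is
\begin{equation}\label{hyp}
H_0:\ \bG\mathbf M=\mathbf 0\qquad\text{vs.}\qquad
H_1:\ \bG\mathbf M\ne\mathbf 0,
\end{equation}
where $\mathbf M=(\bmu_1,\dots,\bmu_K)^T$ and $\bG$ is a known $q\times K$
matrix. We let $\bG$ depend on the sample sizes, so that every normalization of
the coefficient matrix is covered.

For two samples, normal limits were obtained by \citet{BS} and \citet{CQ}, and
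\citet{JWWJZ} introduced the random integration weight. For $K$ samples,
\citet{ZGZ} studied \eqref{hyp} without a weight, and \citet{CQP} combined the
two settings. The main result of the last paper, its Theorem 2.2, is the
asymptotic normality of the centered statistic.

Two methods of proof are in common use. The first, found already in
\citet{Hall}, checks the hypotheses of a martingale central limit theorem. Its
laborious step is to compute the variance of the \emph{sum} of the conditional
variances, or of the squared increments. This is the method of \citet{CQ},
\citet{YHTP}, \citet{LNHB} and \citet{CQP}, and recently of \citet{HS} for a
related random integration test. The second method, used by \citet{XZW} for one
sample and by \citet{WX} for two, is the more economical. It replaces the
observations by Gaussian vectors through Lindeberg's principle, diagonalizes the
resulting quadratic form, and applies a central limit theorem to a weighted sum
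of chi-squared variables.

In this article we observe that the conditional variances need not be summed.
Each is the squared length of a linear function of the data. The covariance
matrix of this function is a nonnegative combination of matrices whose Frobenius
norms are, by assumption, small compared with their traces. The triangle
inequality preserves this property, so each conditional variance is nearly
constant, and the increments can be handled as if they were independent. We have
not seen this step in the literature on these tests. The other ingredients are
standard and are credited where they appear. The only outside result used for
the normal limit is the continuity theorem for characteristic functions.

Section \ref{sec2} recalls the test and states the results. Section \ref{sec3}
compares the argument with the two methods above. The proofs are in the
Appendix. Since the test itself is unchanged, we refer to \citet{CQP} for
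simulations and a data example.

\section{Test procedure and main results}\label{sec2}

\subsection{Test procedure}

The procedure in this subsection is that of \citet{CQP}. Let $\omega$ be a
product density on $\mathbb R^p$ with mean $\mathbf a$ and diagonal covariance
matrix $\mathbf B$. Put
$\W=\int\delta\delta^T\omega(\delta)\,d\delta=\mathbf B+\mathbf a\mathbf a^T$
and $(d_{\alpha\beta})=\bG^T\bG$. Expanding the square gives
\[
\RI:=\int\|\bG\mathbf M\delta\|^2\omega(\delta)\,d\delta
=\sum_{\alpha,\beta}d_{\alpha\beta}\,\bmu_\alpha^T\W\bmu_\beta
=\|\bG\mathbf M\W^{1/2}\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. As $\W$ is positive definite, $H_0$
is equivalent to $\RI=0$.

Number all the observations $\Y_1,\dots,\Y_n$, and let $I_\alpha$ be the set of
indices of the $\alpha$th sample. Write $n_*=\min_\alpha n_\alpha$ and assume
$n_*\ge4$. Put $N_{\alpha\alpha}=n_\alpha(n_\alpha-1)$, and
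$N_{\alpha\beta}=n_\alpha n_\beta$ if $\alpha\ne\beta$. For $i\in I_\alpha$ and
$j\in I_\beta$ let
\[
c_{ij}=\frac{2d_{\alpha\beta}}{N_{\alpha\beta}},\qquad
\bxi_i=\W^{1/2}(\Y_i-\bmu_\alpha),\qquad
\bOm_i=\Cov(\bxi_i)=\W^{1/2}\bSig_\alpha\W^{1/2}.
\]
The test statistic is
\begin{equation}\label{decomp}
T_n=\sum_{i<j}c_{ij}\Y_i^T\W\Y_j=T_{n_0}+2S_n+\RI,
\end{equation}
where, with $\overline\Y_\beta$ denoting a sample mean,
\[
T_{n_0}=\sum_{i<j}c_{ij}\,\bxi_i^T\bxi_j,\qquad
S_n=\sum_{\alpha,\beta}d_{\alpha\beta}\,
\bmu_\alpha^T\W(\overline\Y_\beta-\bmu_\beta).
\]
Under $H_0$ we have $T_n=T_{n_0}$. The terms of $T_{n_0}$ are centered and
uncorrelated. Hence, with $b_{\alpha\beta}=\tr(\W\bSig_\alpha\W\bSig_\beta)$,
\begin{equation}\label{sigma}
\sigma^2:=\Var(T_{n_0})=\sum_{i<j}c_{ij}^2\tr(\bOm_i\bOm_j)
=2\sum_{\alpha,\beta}\frac{d_{\alpha\beta}^2\,b_{\alpha\beta}}{N_{\alpha\beta}}.
\end{equation}
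We assume $\sigma>0$, so that $T_{n_0}/\sigma$ is defined.

\subsection{Main results}

The assumptions of \citet{CQP} are the following, with $K$ fixed and
$n,p\to\infty$.
\begin{enumerate}
\item[(A1)] $\Y_i=\bmu_\alpha+\bm\Gamma_\alpha\Z_i$ for $i\in I_\alpha$. Here
$\bm\Gamma_\alpha$ is $p\times m$ with $m\ge p$ and
$\bm\Gamma_\alpha\bm\Gamma_\alpha^T=\bSig_\alpha$, and the vectors
$\Z_i=(z_{i1},\dots,z_{im})^T$ are i.i.d.\ with mean zero and identity
covariance matrix.
\item[(A2)] $\E z_{is}^4=3+\Delta$ for a finite constant $\Delta$, and
$\E\prod_s z_{is}^{k_s}=\prod_s\E z_{is}^{k_s}$ for all nonnegative integers
$k_s$ with $\sum_sk_s\le8$.
\item[(A3)] Each ratio $n_\alpha/n$ has a limit in $(0,1)$.
\item[(A4)] $\tr(\W\bSig_\alpha\W\bSig_\beta\W\bSig_\gamma\W\bSig_\beta)
=o(b_{\alpha\beta}b_{\gamma\beta})$ for all $\alpha,\beta,\gamma$.
\end{enumerate}

Put $\kappa=\max(3,3+\Delta)$. For $i\in I_\alpha$ and $j\in I_\beta$, the
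positive semidefinite matrix $\R_{ij}=\bOm_j^{1/2}\bOm_i\bOm_j^{1/2}$ has
$\tr\R_{ij}=b_{\alpha\beta}$ and
$\|\R_{ij}\|_F^2=\tr\{(\W\bSig_\alpha\W\bSig_\beta)^2\}$. Let
$\varepsilon\in[0,1]$ be the smallest number such that
\begin{equation}\label{eps}
\|\R_{ij}\|_F\le\varepsilon\tr\R_{ij}\qquad\text{for all }i,j.
\end{equation}
Then (A4) with $\gamma=\alpha$ gives $\varepsilon\to0$, and (A3) gives
$n_*\to\infty$. This is the only use we make of these two assumptions.

Call a random vector \emph{linear} if it equals $\sum_i\A_i\bxi_i$ for
nonrandom matrices $\A_i$. Any dimension is allowed, including one. All the
moment calculations we need are contained in the first lemma.

\begin{lemma}\label{lem1}
Assume (A1) and (A2). If $\bU$ is linear, then
\begin{equation}\label{var}
\Var(\|\bU\|^2)\le(\kappa-1)\,\|\Cov(\bU)\|_F^2 .
\end{equation}
If $\bU$ and $\bU'$ are independent linear vectors of the same dimension, then
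\begin{equation}\label{four}
\E(\bU^T\bU')^4\le\kappa^2\{\E(\bU^T\bU')^2\}^2 .
\end{equation}
\end{lemma}

\begin{remark}
Inequality \eqref{var} is the usual variance bound for a quadratic form; compare
Proposition A.1 of \citet{CZZ}. Inequalities like \eqref{four} appear in Lemma 3
of \citet{YHTP} and Lemma 1 of \citet{WX}. We apply them to weighted sums of
observations, which spares us from expanding those sums.
\end{remark}

We use the customary martingale decomposition. Let
\[
\bet_j=\frac1\sigma\sum_{i<j}c_{ij}\bxi_i,\qquad V_j=\bxi_j^T\bet_j,
\qquad\text{so that}\qquad \frac{T_{n_0}}{\sigma}=\sum_{j=1}^nV_j .
\]
Let $\F_j$ be generated by $\bxi_1,\dots,\bxi_j$, with $\F_0$ trivial. Since
$\bet_j$ is $\F_{j-1}$-measurable and $\bxi_j$ is independent of $\F_{j-1}$,
\begin{equation}\label{cond}
\E(V_j\mid\F_{j-1})=0,\qquad
Q_j:=\E(V_j^2\mid\F_{j-1})=\|\bOm_j^{1/2}\bet_j\|^2 .
\end{equation}
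Put $s_j^2=\E V_j^2=\E Q_j=\sigma^{-2}\sum_{i<j}c_{ij}^2\tr\R_{ij}$, where $j$
is fixed in the sum. By \eqref{sigma}, $\sum_js_j^2=1$. Part (a) of the next
lemma is the step described in the Introduction.

\begin{lemma}\label{lem2}
Assume (A1) and (A2). For every $j$,
\[
\text{\rm(a)}\ \ \E|Q_j-s_j^2|\le\sqrt\kappa\,\varepsilon s_j^2,\qquad
\text{\rm(b)}\ \ \E|V_j|^3\le\kappa s_j^3,\qquad
\text{\rm(c)}\ \ s_j^2\le 2/n_* .
\]
\end{lemma}

We can now multiply characteristic functions one increment at a time. For
dependent variables with nearly constant conditional variances, arguments of
this kind go back to \citet{Bern} and \citet{Levy}. The result is Theorem 2.2 of
\citet{CQP}, together with an explicit bound.

\begin{theorem}\label{thm1}
Assume (A1) and (A2). For every real $t$,
\begin{equation}\label{bound}
\bigl|\E e^{\ii tT_{n_0}/\sigma}-e^{-t^2/2}\bigr|\le
\rho(t):=\frac{\sqrt\kappa\,\varepsilon t^2}{2}
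+\frac{\kappa|t|^3}{4\sqrt{n_*}}+\frac{t^4}{4n_*}.
\end{equation}
In particular, under (A1)--(A4),
$T_{n_0}/\sigma\stackrel{d}{\longrightarrow}N(0,1)$ as $n,p\to\infty$.
\end{theorem}

To carry out the test, $\sigma$ has to be estimated. Let $\widehat\bSig_\alpha$
be the unbiased sample covariance matrices. \citet{CQP} take
$\widehat b_{\alpha\beta}=\tr(\W\widehat\bSig_\alpha\W\widehat\bSig_\beta)$ for
$\alpha\ne\beta$ and, following \citet{HY},
\begin{multline*}
\widehat b_{\alpha\alpha}=\frac{n_\alpha-1}{n_\alpha(n_\alpha-2)(n_\alpha-3)}
\Bigl[(n_\alpha-1)(n_\alpha-2)\tr\{(\W\widehat\bSig_\alpha)^2\}
+\{\tr(\W\widehat\bSig_\alpha)\}^2\\
-\frac{n_\alpha}{n_\alpha-1}\sum_{i\in I_\alpha}
\|\W^{1/2}(\Y_i-\overline\Y_\alpha)\|^4\Bigr].
\end{multline*}
Substituting these in the last expression of \eqref{sigma} defines
$\widehat\sigma^2$. The next statement contains their Theorem 2.3 and does not
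need (A4).

\begin{theorem}\label{thm2}
Assume (A1) and (A2). The estimators $\widehat b_{\alpha\beta}$ and
$\widehat\sigma^2$ are nonnegative and unbiased, and
\[
\Var(\widehat b_{\alpha\beta})\le\frac{16\kappa^2}{n_*}\,b_{\alpha\beta}^2,
\qquad
\Var(\widehat\sigma^2)\le\frac{16\kappa^2}{n_*}\,\sigma^4 .
\]
Hence, if $n_*\to\infty$, then $\widehat\sigma^2/\sigma^2$ tends to $1$ in
probability, and so does $\widehat b_{\alpha\beta}/b_{\alpha\beta}$ whenever it
is defined.
\end{theorem}

The test rejects when $T_n/\widehat\sigma\ge z$, where $z$ is a fixed quantile
of the standard normal distribution function $\Phi$. Finally we recover Theorem
2.4 of \citet{CQP}, under the local alternative condition used in its proof.

\begin{theorem}\label{thm3}
Assume (A1)--(A4) and $\Var(S_n)=o(\sigma^2)$. As $n,p\to\infty$,
\[
P(T_n/\widehat\sigma\ge z)=\Phi(-z+\RI/\sigma)\,\{1+o(1)\}.
\]
\end{theorem}

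Under $H_0$ we have $S_n=\RI=0$, so the asymptotic size of the test is
$\Phi(-z)$.

\section{Concluding remarks}\label{sec3}

The proof of Theorem \ref{thm1} consists of one variance formula, one triangle
inequality and one Taylor expansion.

Compared with the usual martingale proof, it has no covariances between
different $Q_j$, no fourfold sums over observations and no case distinctions
between samples. These computations make up the several pages that prove Lemmas
2.2--2.4 of \citet{CQP}. The martingale central limit theorem disappears as
well.

A proof by Gaussian replacement would need analogues of Lemma \ref{lem1} and of
parts (b) and (c) of Lemma \ref{lem2}, and a telescoping Taylor expansion like
ours. At that point it would have reached a Gaussian quadratic form. It would
still have to diagonalize this form, bound the eigenvalues of its block matrix
by means of (A4), and apply a second limit theorem. Here the one-line proof of
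Lemma \ref{lem2}(a) takes the place of that whole stage. In return, Gaussian
replacement also describes the non-normal limits that can arise when (A4) fails,
which our argument does not.

Finally, the bounds in Theorems \ref{thm1} and \ref{thm2} depend on the model
only through $\kappa$, $\varepsilon$ and $n_*$. The limit statements therefore
hold for unbalanced samples and for growing $K$, provided that $\varepsilon\to0$
and $n_*\to\infty$. The factorization in (A2) is used only up to degree four.

\appendix
\section{Technical details}

\subsection*{Proof of Lemma \ref{lem1}}

Stack $\Z_1,\dots,\Z_n$ into one vector $\bm\zeta=(\zeta_r)$, so that
$\bU=\A\bm\zeta$ for a nonrandom matrix $\A$. Let $\bC=\Cov(\bU)=\A\A^T$ and
$(h_{rs})=\A^T\A$. Then
\[
\|\bU\|^2-\E\|\bU\|^2
=\sum_rh_{rr}(\zeta_r^2-1)+2\sum_{r<s}h_{rs}\zeta_r\zeta_s .
\]
By (A2) and the independence of the $\Z_i$, moments of $\bm\zeta$ of degree at
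most four factorize. The terms on the right are therefore uncorrelated, and
\[
\Var(\|\bU\|^2)=(2+\Delta)\sum_rh_{rr}^2+2\sum_{r\ne s}h_{rs}^2
\le(\kappa-1)\|\A^T\A\|_F^2=(\kappa-1)\|\bC\|_F^2 .
\]
This is \eqref{var}. Since $\|\bC\|_F\le\tr\bC=\E\|\bU\|^2$, it follows that
$\E\|\bU\|^4\le\kappa(\E\|\bU\|^2)^2$ for every linear $\bU$. Apply this first
to the scalar $\bU^T\bU'$ with $\bU'$ held fixed, and then to $\bC^{1/2}\bU'$:
\[
\E(\bU^T\bU')^4\le\kappa\E\|\bC^{1/2}\bU'\|^4
\le\kappa^2\bigl(\E\|\bC^{1/2}\bU'\|^2\bigr)^2
=\kappa^2\{\E(\bU^T\bU')^2\}^2 .
\]
This is \eqref{four}.\qed

\subsection*{Proof of Lemma \ref{lem2}}

(a) Fix $j$. The vector $\bOm_j^{1/2}\bet_j$ is linear, with squared length
$Q_j$ and covariance matrix $\sigma^{-2}\sum_{i<j}c_{ij}^2\R_{ij}$. By
\eqref{var}, the triangle inequality and \eqref{eps},
\[
\E|Q_j-s_j^2|\le\sqrt{\Var Q_j}
\le\frac{\sqrt\kappa}{\sigma^2}\sum_{i<j}c_{ij}^2\|\R_{ij}\|_F
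\le\frac{\sqrt\kappa\,\varepsilon}{\sigma^2}\sum_{i<j}c_{ij}^2\tr\R_{ij}
=\sqrt\kappa\,\varepsilon s_j^2 .
\]

(b) The vectors $\bxi_j$ and $\bet_j$ are linear and independent, so
\eqref{four} gives $\E V_j^4\le\kappa^2s_j^4$. Hence
$\E|V_j|^3\le(\E V_j^2\,\E V_j^4)^{1/2}\le\kappa s_j^3$.

(c) The numbers $w_j=\sigma^{-2}\sum_{i\ne j}c_{ij}^2\tr(\bOm_i\bOm_j)$,
$j=1,\dots,n$, are nonnegative, add up to $2$ by \eqref{sigma}, and are equal
within each sample. Hence $s_j^2\le w_j\le2/n_*$.\qed

\subsection*{Proof of Theorem \ref{thm1}}

Let $\psi_j=\E e^{\ii t(V_1+\dots+V_j)}$ and $\psi_0=1$. Recall that
$|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6$ for real $x$, and that
$|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. Conditioning on $\F_{j-1}$, and then using
\eqref{cond} and Lemma \ref{lem2}, we get
\begin{align*}
|\psi_j-e^{-t^2s_j^2/2}\psi_{j-1}|
&\le\E\bigl|\E(e^{\ii tV_j}\mid\F_{j-1})-e^{-t^2s_j^2/2}\bigr|\\
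&\le\frac{t^2}2\E|Q_j-s_j^2|+\frac{|t|^3}6\E|V_j|^3+\frac{t^4s_j^4}8
\ \le\ s_j^2\rho(t).
\end{align*}
Since $e^{-t^2s_j^2/2}\le1$, induction on $j$ gives
\[
\bigl|\psi_j-e^{-t^2(s_1^2+\dots+s_j^2)/2}\bigr|
\le(s_1^2+\dots+s_j^2)\,\rho(t).
\]
For $j=n$ this is \eqref{bound}. Under (A3) and (A4), $\rho(t)\to0$ for every
$t$, and the continuity theorem gives the normal limit.\qed

\subsection*{Proof of Theorem \ref{thm2}}

The estimator $\widehat b_{\alpha\beta}$ is the average of
\[
f_{ijkl}=\tfrac14\{(\bxi_i-\bxi_j)^T(\bxi_k-\bxi_l)\}^2
\]
over all quadruples of distinct indices with $i,j\in I_\alpha$ and
$k,l\in I_\beta$. This representation is known (see Section 3.1 of
\citealp{YHTP}), and we verify it below. \citet{SP} obtained dimension-free
variance bounds for the same averages with normal data. We count overlapping
quadruples, as in \citet{Hoef}.

We have $\E f_{ijkl}=b_{\alpha\beta}$, and
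$\E f_{ijkl}^2\le\kappa^2b_{\alpha\beta}^2$ by \eqref{four}. Thus the covariance
of two terms is at most $\kappa^2b_{\alpha\beta}^2$, and it is zero unless their
quadruples share an index. Draw two quadruples independently and uniformly. Each
entry is uniform on its sample, so a given entry of the first equals a given
entry of the second with probability at most $1/n_*$. The proportion of
overlapping pairs is therefore at most $16/n_*$, which proves the first variance
bound. The second follows from Minkowski's inequality, because the coefficients
in \eqref{sigma} are nonnegative. Chebyshev's inequality gives the limits.

It remains to verify the representation. For $\alpha\ne\beta$ it holds because
$\W^{1/2}\widehat\bSig_\alpha\W^{1/2}$ is the average of
$\frac12(\bxi_i-\bxi_j)(\bxi_i-\bxi_j)^T$ over distinct $i,j\in I_\alpha$. For
$\alpha=\beta$, write $N=n_\alpha$ and
$u_{ij}=(\Y_i-\overline\Y_\alpha)^T\W(\Y_j-\overline\Y_\alpha)$ for
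$i,j\in I_\alpha$, and put
\[
a_1=\sum_{i,j}u_{ij}^2,\qquad a_2=\Bigl(\sum_iu_{ii}\Bigr)^2,\qquad
a_3=\sum_iu_{ii}^2 .
\]
Let $P_2$, $P_3$, $P_4$ be the sums of $u_{ij}^2$, $u_{ij}u_{ik}$,
$u_{ij}u_{kl}$ over distinct indices. Since $\sum_{j\ne i}u_{ij}=-u_{ii}$,
\[
P_2=a_1-a_3,\qquad P_3=a_3-P_2,\qquad P_4=a_2-4P_3-2P_2 .
\]
The sum of $f_{ijkl}=\frac14(u_{ik}-u_{il}-u_{jk}+u_{jl})^2$ over distinct
indices is then
\[
(N-2)(N-3)P_2-2(N-3)P_3+P_4=(N-1)(N-2)a_1+a_2-N(N-1)a_3 .
\]
Here $a_1=(N-1)^2\tr\{(\W\widehat\bSig_\alpha)^2\}$ and
$a_2=(N-1)^2\{\tr(\W\widehat\bSig_\alpha)\}^2$, so division by
$N(N-1)(N-2)(N-3)$ gives $\widehat b_{\alpha\alpha}$.\qed

\subsection*{Proof of Theorem \ref{thm3}}

Since $\E S_n=0$, we have $S_n/\sigma\to0$ in probability. By Theorems
\ref{thm1} and \ref{thm2} and Slutsky's theorem,
\[
L_n:=\frac{T_{n_0}+2S_n}{\sigma}+z\Bigl(1-\frac{\widehat\sigma}{\sigma}\Bigr)
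\stackrel{d}{\longrightarrow}N(0,1),
\]
and the distribution functions converge uniformly because $\Phi$ is continuous.
Outside the event $\widehat\sigma=0$, whose probability tends to zero,
\eqref{decomp} shows that the test rejects exactly when $L_n\ge z-\RI/\sigma$.
The rejection probability is therefore $\Phi(-z+\RI/\sigma)+o(1)$. The error is
also small in the relative sense, because
$\Phi(-z+\RI/\sigma)\ge\Phi(-z)>0$.\qed

\end{document}
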